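# Trading Average Smoothness for Sample Reuse in Stochastic Nonconvex-Strongly-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The $O(\varepsilon^{-3})$ guarantee of SREDA for $\min_x\max_{y\in\mathcal Y}\mathbb E[F(x,y;\xi)]$ uses two properties of the samples: they are concave in $y$, and their gradients are Lipschitz on average. We ask whether the first property makes the dual half of the second unnecessary. We drop every continuity assumption on $\nabla_yF$, keeping a smooth mean and bounded variance. The best known complexity for this class is $O(\kappa\varepsilon^{-4})$, where $\kappa$ is the condition number. We give an algorithm whose complexity has leading term $\tilde O(m^{3/2}\kappa^{5/4}\varepsilon^{-3})$, where $m$ is the dimension of $y$. It returns to some samples many times, and this is unavoidable. For fixed $\kappa$ and logarithmic $m$, the optimal complexity of methods that evaluate each sample at most $K$ times is $\tilde\Theta(\varepsilon^{-3}+\varepsilon^{-4}/K)$. We also prove that concavity of the samples and a polynomial dependence on $m$ are both necessary. The lower bounds hold for arbitrary randomized algorithms.

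## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{\Phi(x)\triangleq\max_{y\in\mathcal Y}f(x,y)\Big\},\qquad f(x,y)\triangleq\mathbb E[F(x,y;\xi)],\tag{1}$$

where $\mathcal Y\subset\mathbb R^m$ is convex and compact. The function $f$ is $\ell$-smooth, $\mu$-strongly concave in $y$ and possibly nonconvex in $x$. We write $\kappa=\ell/\mu$ and look for a point with $\|\nabla\Phi(x)\|\le\varepsilon$.

Luo, Ye, Huang and Zhang [1] proposed SREDA, which lowers the cost of this task from order $\varepsilon^{-4}$ to $O(\kappa^3\varepsilon^{-3})$ stochastic gradients. It maintains recursive estimates of both partial gradients, and so assumes that both $\nabla_xF$ and $\nabla_yF$ are Lipschitz in mean square. Their analysis also assumes that every sample $F(x,\cdot\,;\xi)$ is concave.

These two assumptions are related. The curvatures of concave samples cannot cancel, so a smooth mean already limits how rough the samples can be. This suggests a question.

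> If the samples are concave in $y$, is any smoothness of the stochastic dual gradient needed to reach $\varepsilon^{-3}$?

For an example, subtract a hinge loss $\max\{0,b_\xi-\langle a_\xi,y\rangle\}$ from a problem covered by SREDA. If $a_\xi$ is bounded and $b_\xi$ has a bounded conditional density, the mean stays smooth and the samples stay concave. Average smoothness is in general lost.

We show that no such smoothness is needed, provided that samples can be stored and revisited.

- We propose thinned gradient descent ascent (TGDA), whose complexity has leading term $\tilde O(m^{3/2}\kappa^{5/4}\varepsilon^{-3})$. The bound does not depend on $d$, and the noise needs only a bounded variance.
- A method that evaluates each sample at most $K$ times needs $\Omega(\kappa\varepsilon^{-4}/K)$ evaluations, already for logarithmic $m$. In particular, no two-point recursive estimator improves on $\varepsilon^{-4}$. We match the resulting trade-off in $\varepsilon$ and $K$.
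- Unlimited reuse does not improve on $\varepsilon^{-4}$ if the samples are not concave, or if $m$ is unrestricted.

Our class contains the class of [1]. Even there, when $m$ is bounded, the factor $\kappa^{5/4}$ improves the best known factor $\kappa^{3/2}$ [4], at the price of logarithms. Table 1 gives the comparison.

**Table 1.** Leading terms of the stochastic gradient complexity. The bounds of [3, 4] are stated for the Moreau envelope.

| Result | Average smoothness | Concave samples | Evaluations per sample | Complexity |
|---|---|---|---|---|
| SAPD+ [3] | none | no | $1$ | $O(\kappa\varepsilon^{-4})$ |
| SREDA [1] | $\nabla_xF,\nabla_yF$ | yes | $2$ | $O(\kappa^3\varepsilon^{-3})$ |
| VR-SPDE [4] | $\nabla_xF,\nabla_yF$ | no | $2$ | $O(\kappa^{3/2}\varepsilon^{-3})$ |
| Theorem 1 | $\nabla_xF$ | yes | unlimited | $\tilde O(m^{3/2}\kappa^{5/4}\varepsilon^{-3})$ |
| Theorem 2(a) | $\nabla_xF$ | yes | $K$ | $\Omega(\kappa\varepsilon^{-4}/K)$ |
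| Theorem 2(b) | $\nabla_xF$ | no | unlimited | $\Omega(\kappa\varepsilon^{-4})$ |
| Theorem 2(c) | $\nabla_xF$ | yes | unlimited | $\Omega(m^{1/2}\kappa\varepsilon^{-3})$ |

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 presents the algorithm and the theorems, Section 5 outlines the analysis, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Notation and Preliminaries

We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal Y$ has diameter at most $D$. After passing to its affine hull, we assume it has nonempty interior. For points and gradients we also use the norms

$$|(x,y)|^2=\|x\|^2+\|y\|^2/\kappa,\qquad |(v,u)|_*^2=\|v\|^2+\kappa\|u\|^2 .$$

The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides polylogarithmic factors in the parameters, including $D$ but not $d$.

**Assumption 1.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

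**Assumption 2.** The function $f$ is differentiable, and $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^d\times\mathcal Y$. Each $f(x,\cdot)$ is $\mu$-strongly concave with $\ell$-Lipschitz gradient on $\mathbb R^m$.

**Assumption 3.** Each $F(x,\cdot\,;\xi)$ is concave on $\mathbb R^m$. Where it is not differentiable, $\nabla_yF$ denotes a measurable choice of supergradient.

**Assumption 4.** On $\mathbb R^d\times\mathcal Y$ we have $\mathbb E\nabla F=\nabla f$ and $\mathbb E\|\nabla F-\nabla f\|^2\le\sigma^2$.

**Assumption 5.** Each $F(\cdot,y;\xi)$ is continuously differentiable, and on $\mathbb R^d\times\mathcal Y$,

$$\mathbb E\|\nabla_xF(z;\xi)-\nabla_xF(z';\xi)\|^2\le\ell^2\|z-z'\|^2 .$$

In [1], the last inequality is imposed on the whole gradient $\nabla F$ at all points.

**Lemma 1** ([2, Lemma 4.3]). *Under Assumption 2, $\Phi$ is differentiable and $\nabla\Phi$ is $(1+\kappa)\ell$-Lipschitz.*

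**Definition 1.** An algorithm has access to independent samples $\xi_1,\xi_2,\dots$. In one *evaluation* it chooses an index $i$ and a point $z\in\mathbb R^d\times\mathbb R^m$, and receives $\nabla F(z;\xi_i)$. Its choices may be adaptive and randomized. It has *reuse* $K$ if no index is chosen more than $K$ times. It *solves* (1) if its output satisfies $\|\nabla\Phi(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

The iterates of our algorithm are feasible, but some of its evaluations are made outside $\mathcal Y$. The lower bounds allow such evaluations too.

## 3 Related Work

### 3.1 Nonconvex-Strongly-Concave Minimax

Under bounded variance, SGDA costs $O(\kappa^3\varepsilon^{-4})$ [2] and SAPD+ costs $O(\kappa\varepsilon^{-4})$ [3]. Under full average smoothness, the rate of SREDA has been improved to $O(\kappa^{3/2}\varepsilon^{-3})$ [4]. Zhang, Wu and Yang [5] proved matching lower bounds for zero-respecting algorithms in both settings; see also [6, 7]. The noise in their instances lies entirely in the dual gradient, which is the part we leave unrestricted. Their dual dimension grows polynomially in $1/\varepsilon$, so their bounds do not conflict with Theorem 1.

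For average-smooth sums of $n$ terms, Zhou [8] obtained the rate $\tilde O(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}\varepsilon^{-2})$. Our outer loop is a standard proximal scheme of the kind used in [3, 8, 9].

### 3.2 Variance Reduction Techniques

SARAH [10] and SPIDER [11] evaluate a sample at two points and then discard it. Arjevani et al. [12] proved that $\varepsilon^{-4}$ is optimal under bounded variance and $\varepsilon^{-3}$ under average smoothness. Further evaluations of a sample improve neither exponent. We know of no earlier class in which the gradient complexity passes from one exponent to the other as reuse grows.

Several ingredients of our estimator are borrowed. Nested and dyadic reference points appear in [13, 14, 15]. Sampling in proportion to global or local smoothness constants is due to [16, 17], and is related to sensitivity sampling [18]. Lemma 4 is a quantitative form of the classical fact that a convex function can be touched from above by a paraboloid at most points (cf. [19]). What we add is that the opening of this paraboloid can be measured with few gradient queries, and that the mean controls it through repeated resampling.

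Our lower bounds use hidden random directions [20], Bernoulli masking [12] and a quadratic lifting as in [5, 7]. Part (c) hides a weak signal in dense noise, in the spirit of [21].

## 4 Algorithms and Main Results

### 4.1 Thinned Gradient Descent Ascent

A *model* is a function $\hat g=\sum_{i=1}^NG_i+\langle b,\cdot\rangle$ on $\mathbb R^m$, in which each term $G_i$ is a positive multiple of $-F(x,\cdot\,;\xi)$ for a stored sample. Our basic operation replaces a model by a short one that is accurate near a point $a$. Let $S=\lceil\log_2(4\sqrt{m\kappa})\rceil$, and let $J$ be a logarithmic parameter fixed below.

**Algorithm 1: Thin$(\hat g,a,r,n)$**

1. Let $\mathcal T=\{2^sr/\sqrt m:0\le s<S\}$. Draw independent $Z_1,\dots,Z_J\sim N(0,I_m)$.
2. For each of the $N$ terms, compute
$$\Lambda_i=\frac\ell N+\sum_{t\in\mathcal T}\sum_{j=1}^J\frac{\langle\nabla G_i(a+tZ_j)-\nabla G_i(a),Z_j\rangle}{t}.\tag{2}$$
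3. Let $W=\sum_i\Lambda_i$. Draw $n$ indices independently with probabilities $\Lambda_i/W$.
4. Return the model with one term $\frac{W}{n\Lambda_i}G_i$ for each drawn index $i$. Choose its linear part so that its gradient at $a$ equals $\nabla\hat g(a)$.

Let $h=\varepsilon/(8\ell)$. The outer method runs in rounds $k=0,1,\dots$ and makes several gradient queries per round. Before each query it replaces $y$ by $\bar y$, obtained by rounding to the cubic lattice of spacing $h/(4\sqrt{m\kappa})$ and projecting onto $\mathcal Y$. Then $\|\bar y-y\|\le h/(8\sqrt\kappa)$, and $\bar y$ lies in a set $\mathcal N$ with $|\mathcal N|\le(2+4D\sqrt{m\kappa}/h)^m$.

Fix a period $q=2^L\ge2$. A *block of level* $j\in\{0,\dots,L\}$ is a set of rounds $\{i2^j,\dots,(i+1)2^j-1\}$. Given a query $z=(x,y)$, let $z^j=(x^j,y^j)$ be the first query of the level-$j$ block containing it, and put $z^{-1}=z$. Then $\nabla f(z)=\sum_{j=-1}^L\psi_j$, where

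$$\psi_j=\big(\nabla_xf(z^j)-\nabla_xf(z^{j+1}),\ \nabla_yf(x^j,y)-\nabla_yf(x^{j+1},y)\big).\tag{3}$$

Terms with index $L+1$ are omitted, here and below. The dual part of $\psi_j$ changes with $y$ at every query. We therefore keep the samples drawn for $\psi_j$ and thin them as the blocks shrink.

For $R$ vectors, let $\operatorname{med}$ select one that minimizes the radius of a $|\cdot|_*$-ball around it containing more than $R/2$ of them.

**Algorithm 2: Estimate$(z)$**

Perform steps 1–3 in each of $R$ independent copies.

1. For $j=L,\dots,0$, if $z$ is the first query of its level-$j$ block:
   - Draw $n_j$ fresh samples, with average $\hat f$. Store $v_j=\nabla_x\hat f(z^j)-\nabla_x\hat f(z^{j+1})$ and the models $\hat g^+_{j,j}=-\hat f(x^j,\cdot)$ and $\hat g^-_{j,j}=-\hat f(x^{j+1},\cdot)$.
   - For every $i>j$, set $\hat g^\pm_{i,j}=\mathrm{Thin}(\hat g^\pm_{i,j+1},y^j,r_j,n_j)$.
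2. For $0\le j\le L$, set $\hat\psi_j=\big(v_j,\ \nabla\hat g^-_{j,0}(y)-\nabla\hat g^+_{j,0}(y)\big)$.
3. Compute $\hat\psi_{-1}$ from (3), with $f$ replaced by the average of $n_0$ fresh samples.

Return $\sum_{j=-1}^L\operatorname{med}(\hat\psi_j)$.

For a center $w\in\mathbb R^d$, a gradient estimate $(v,u)$ and $\eta=1/(9\kappa^2)$, define

$$\mathrm{Step}_w(z;v,u)=\Big(x-\eta\big(v/\ell+2(x-w)\big),\ \Pi_{\mathcal Y}(y+\eta u/\mu)\Big).$$

The routine $\mathrm{Refine}(w,z)$ performs $\lceil\eta^{-1}\log(20\kappa^2(\Delta/\ell+D^2+h^2)/h^2)\rceil$ such steps from $z$. Each uses a fresh minibatch of size $\lceil150\kappa\sigma^2/\varepsilon^2\rceil$.

**Algorithm 3: TGDA**

1. Pick $y_0\in\mathcal Y$. Set $w_0=x_0$ and $z=\mathrm{Refine}(w_0,(x_0,y_0))$.
2. For $k=0,\dots,\lfloor\Delta/(\ell h^2)\rfloor$:
   - Repeat $\tau=\lceil4/\eta\rceil$ times: $z\leftarrow\mathrm{Step}_{w_k}(z;\mathrm{Estimate}(x,\bar y))$.
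   - If $\|x-w_k\|\le2h$, leave the loop. Otherwise set $w_{k+1}=w_k+h(x-w_k)/\|x-w_k\|$.
3. Output the $x$-part of $\mathrm{Refine}(w_k,z)$.

The parameters are

$$s_j=2^j\min\{\kappa2^j,\sqrt\kappa\,q+\kappa\},\qquad r_j^2=120h^2s_j,\qquad\lambda=CS^2J^2(L+2)^4,$$

$$n_j=\lceil\lambda m\kappa s_j\rceil\ \ (j<L),\qquad n_L=\lceil\lambda\kappa\sigma^2/\varepsilon^2\rceil,\qquad R=\big\lceil8\log\big(10(L+2)Qq|\mathcal N|^{L+1}\big)\big\rceil,$$

where $Q=\tau(1+\lfloor\Delta/(\ell h^2)\rfloor)$ bounds the number of queries. We let $J$ be the least positive integer with $2LS(6/7)^J\max_jn_j\le1/8$. Then $J$ and $\lambda$ are polylogarithmic, $R=\tilde O(m)$, and $s_j\ge4^j$.

### 4.2 Complexity Analysis

**Theorem 1.** *Let Assumptions 1–5 hold and $\varepsilon\le\sigma$. For every period $q$, TGDA solves (1) with reuse $\tilde O(\kappa^2q)$ and with*

$$\tilde O\left(\Big(\frac{\ell\Delta}{\varepsilon^2}+q\Big)\Big(\frac{m\kappa\sigma^2}{q\varepsilon^2}+m^2\kappa^{3/2}q+m^2\kappa^4\Big)+\frac{\kappa^3\sigma^2}{\varepsilon^2}\right)\tag{4}$$

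*evaluations. For $q\asymp\max\{2,\sigma/(m^{1/2}\kappa^{1/4}\varepsilon)\}$, this is*

$$\tilde O\left(\frac{m^{3/2}\kappa^{5/4}\ell\Delta\sigma}{\varepsilon^3}+\frac{m^2\kappa^4(\ell\Delta+\sigma^2)}{\varepsilon^2}\right).$$

The next theorem shows that reuse, concavity and the dependence on $m$ are each necessary.

**Theorem 2.** *Let $\kappa\ge C$ and $\varepsilon\le c\min\{\sigma,\ell\Delta/\sigma\}$. Put $N_*=\kappa\ell\Delta\sigma^2\varepsilon^{-4}$ and let $m\ge C\log N_*$. Suppose an algorithm solves, within $N$ evaluations, every instance of dual dimension $m$ in the indicated class.*

*(a) Under Assumptions 1–5, if the algorithm has reuse $K$, then $N\ge cN_*/K$.*

*(b) Under Assumptions 1, 2, 4 and 5, with differentiable samples, $N\ge cN_*$ for any reuse.*

*(c) Under Assumptions 1–5, if $m\le c\sigma^2/(\kappa\varepsilon^2)$, then $N\ge c\sqrt m\,\kappa\ell\Delta\sigma\varepsilon^{-3}$ for any reuse.*

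At the largest admissible $m$, the bound in (c) is of order $\varepsilon^{-4}$. In low dimension, the two theorems determine the value of reuse.

**Corollary 1.** *Fix $\ell,\mu,\Delta,\sigma,D$ with $\kappa\ge C$. Let $\varepsilon\to0$ with $C\log N_*\le m\le\operatorname{polylog}(1/\varepsilon)$. For every $K\ge1$, the optimal complexity under Assumptions 1–5 of algorithms with reuse $K$ is*

$$\tilde\Theta\big(\varepsilon^{-3}+\varepsilon^{-4}/K\big).$$

Thus reuse of order $1/\varepsilon$, up to logarithms, is necessary and sufficient for the rate $\varepsilon^{-3}$.

### 4.3 Extension to the Finite-Sum Case

If $\xi$ is uniform on $n$ values, we use the whole data set at level $L$ and exact gradients in Refine.

**Theorem 3.** *In the finite-sum case, under Assumptions 1, 2, 3 and 5, this variant with a suitable period solves (1) using*

$$\tilde O\big(m^{3/2}\kappa^{3/4}\sqrt n\,\ell\Delta\varepsilon^{-2}+m^2\kappa^4(n+\ell\Delta\varepsilon^{-2})\big)$$

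*component gradients.*

For bounded $m$ and large $n$, this replaces the coefficient $\sqrt n\,\kappa$ of [8] by $\sqrt n\,\kappa^{3/4}$ when the components are concave in $y$.

## 5 Sketch of Proofs

The number $\Lambda_i$ in (2) acts as a smoothness constant of $G_i$ at the single point $a$. It yields a co-coercivity inequality between $a$ and all nearby points. It is also affine in $G_i$, so the expectation of $\sum_i\Lambda_i$ depends only on the smooth mean and is $\tilde O(m\ell)$, however heavy the tails are.

Sampling in proportion to $\Lambda_i$ therefore gives the variance of an average-smooth problem with constant $\tilde O(\sqrt m\,\ell)$. A thinned model is again convex and unbiased, so the argument can be repeated. Stored samples are reused only at values of $x$ fixed before they were drawn. Hence adaptivity costs a union bound over $y$ alone.

For the lower bounds we hide $T$ random keys. A stationary point must be correlated with all of them, and each key can be read only at its own location in $\mathcal Y$. One rare concave sample contains every key, but one evaluation reads at most one. An algorithm with reuse $K$ must therefore find $T/K$ rare samples.

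## 6 Conclusion

Concavity of the samples can replace average smoothness of the dual gradient. The price is a polynomial factor in the dual dimension and repeated access to stored samples, and neither can be avoided. Our bounds are tight in $\varepsilon$ and $K$ up to logarithms. They are not tight in the other two parameters: in the $\varepsilon^{-3}$ term, the exponent of $m$ lies between $1/2$ and $3/2$, and that of $\kappa$ between $1$ and $5/4$. We also do not know whether reuse is necessary when $m$ is a constant.

# Supplementary Materials

Appendix A collects two tools and Appendix B analyzes the estimator. Appendix C proves the upper bounds and Appendix D the lower bounds.

## A Technical Tools

**Lemma 2.** *Under Assumptions 2, 3 and 5, $\mathbb E\nabla_yF=\nabla_yf$ on $\mathbb R^d\times\mathbb R^m$. Moreover, for $y\in\mathcal Y$,*

$$\mathbb E\|\nabla_yF(x,y;\xi)-\nabla_yF(x',y;\xi)\|^2\le m\ell^2\|x-x'\|^2 .$$

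*Proof.* Fix $(x,y)$ and a coordinate vector $e$. The one-sided derivatives of $F(x,\cdot\,;\xi)$ along $e$ and $-e$ lie between integrable difference quotients, so they commute with expectation. Their sum is nonpositive and has mean zero, so it vanishes almost surely. A concave function that has all partial derivatives at a point is differentiable there. Thus $F(x,\cdot\,;\xi)$ is almost surely differentiable at $y$, and its gradient is unbiased.

Now let $y$ be interior to $\mathcal Y$ and $t>0$ small. With $x_s=x'+s(x-x')$,

$$F(x,y+te)-F(x,y)-F(x',y+te)+F(x',y)=\int_0^1\langle\nabla_xF(x_s,y+te)-\nabla_xF(x_s,y),x-x'\rangle\,ds .$$

By Assumption 5, this has $L^2$ norm at most $\ell t\|x-x'\|$. Divide by $t$, apply Fatou's lemma, and sum over $e$.

For a boundary point $y$, take interior points tending to $y$. Supergradients converge at a point of differentiability, so Fatou's lemma applies again. ∎

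**Lemma 3** (median trick [22]). *If each of $R$ independent vectors is within $\delta$ of $\psi$ with probability at least $3/4$, then their $\operatorname{med}$ is within $3\delta$ of $\psi$ with probability at least $1-e^{-R/8}$.*

*Proof.* By Hoeffding's inequality, with this probability more than half of the vectors are within $\delta$ of $\psi$. The minimal radius is then at most $2\delta$, and the selected ball contains one of these vectors. ∎

## B Some Results on Thinning

**Lemma 4.** *Let $G$ be convex on $\mathbb R^m$ and let $\Lambda$ be given by (2). With probability at least $1-S(6/7)^J$, for all $y$ with $\|y-a\|\le\sqrt\kappa\,r$, the vector $p=\nabla G(y)-\nabla G(a)$ satisfies*

$$\|p\|^2\le8\Lambda\langle p,y-a\rangle+4\Lambda^2r^2/m .$$

*Proof.* Translate and subtract an affine function so that $a=0$, $G(0)=0$ and $\nabla G(0)=0$. Then $G\ge0$, and every summand in (2) is nonnegative.

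Fix $t\in\mathcal T$. Let $y_t$ maximize $G$ on the ball of radius $t$, and put $p_t=\nabla G(y_t)$. Each $Z_j$ satisfies $\langle p_t,Z_j\rangle\ge\|p_t\|$ with probability greater than $1/7$. In that case convexity gives

$$G(y_t)\le G(y_t)+\langle p_t,tZ_j-y_t\rangle\le G(tZ_j)\le t\langle\nabla G(tZ_j),Z_j\rangle\le\Lambda t^2 .$$

So, with the stated probability, $G\le\Lambda t^2$ on the ball of radius $t$ for every $t\in\mathcal T$.

Assume this, and let $p\ne0$. The subgradient inequality at $y$, evaluated at $tp/\|p\|$, yields

$$\langle p,y\rangle\ge t\|p\|-\Lambda t^2\qquad(t\in\mathcal T).\tag{5}$$

The largest scale satisfies $t_{\max}\ge2\sqrt\kappa\,r\ge2\|y\|$. Hence (5) gives $\|p\|/(2\Lambda)\le t_{\max}$.

If $\|p\|/(2\Lambda)\le r/\sqrt m$, the claim follows from $\langle p,y\rangle\ge0$. Otherwise some $t\in\mathcal T$ lies in $[\|p\|/(4\Lambda),\|p\|/(2\Lambda)]$, and (5) gives $\langle p,y\rangle\ge\|p\|^2/(8\Lambda)$. ∎

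Call a random model *unbiased for $g$* if, for every $y$, the quantity $\|b\|+\sum_i\|\nabla G_i(y)\|$ is integrable and $\mathbb E\nabla\hat g(y)=\nabla g(y)$.

**Lemma 5.** *Let $g=-f(x,\cdot)$, and let $\hat g$ be unbiased for $g$ with $N$ terms. For deterministic $a$, the model $\hat g'=\mathrm{Thin}(\hat g,a,r,n)$ is unbiased for $g$. There is also an event $E$ of probability at least $1-NS(6/7)^J$ such that*

$$\mathbb E\big[\mathbf 1_E\|\nabla\hat g'(y)-\nabla\hat g(y)\|\big]\le8SJ\sqrt{m/n}\;\ell r$$

*for every deterministic $y$ with $\langle\nabla g(y)-\nabla g(a),y-a\rangle\le\ell r^2$.*

*Proof.* Put $p_i=\nabla G_i(y)-\nabla G_i(a)$, and condition on $\hat g$ and the $Z_j$. Then $\nabla\hat g'(y)-\nabla\hat g(a)$ is an average of $n$ independent copies of $Wp_i/\Lambda_i$, whose mean is $\sum_ip_i$. The sampling also preserves the mean of $\sum_i\|\nabla G_i(y)\|$ for every $y$. This proves unbiasedness.

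Let $E$ be the event that Lemma 4 holds for all $N$ terms. Strong convexity gives $\|y-a\|\le\sqrt\kappa\,r$. On $E$, the conditional variance is therefore at most

$$\frac Wn\sum_i\frac{\|p_i\|^2}{\Lambda_i}\le\frac{8WB+4W^2r^2/m}{n},\qquad B=\sum_i\langle p_i,y-a\rangle\ge0 .$$

Unbiasedness gives $\mathbb EB\le\ell r^2$. Since the $Z_j$ are independent of $\hat g$ and $g$ is $\ell$-smooth, it also gives $\mathbb EW\le\ell+SJm\ell\le2SJm\ell$. By Cauchy–Schwarz, the expected error on $E$ is at most

$$n^{-1/2}\Big(\sqrt{8\,\mathbb EW\,\mathbb EB}+2r\,\mathbb EW/\sqrt m\Big)\le8SJ\sqrt{m/n}\;\ell r.\qquad∎$$

Call a sequence of queries *regular* if the following holds. Whenever $z,z'$ lie in a common block of level $j$, and $z''$ lies in the same block of level $L$,

$$|z-z'|\le8h2^j,\qquad\langle\nabla_yf(x'',y')-\nabla_yf(x'',y),\,y-y'\rangle\le\ell r_j^2 .\tag{6}$$

**Lemma 6.** *Suppose Estimate receives at most $Q$ adaptively chosen queries in $\mathbb R^d\times\mathcal N$. With probability at least $9/10$, every answer given while the sequence is still regular has $|\cdot|_*$-error at most $\ell h/8$.*

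*Proof.* Put $\delta=\ell h/(24(L+2))$. It suffices to estimate each $\psi_j$ within $3\delta$.

Fix a block of level $j$ and condition on the history up to its first query. This fixes $z^j$ and $z^{j+1}$. If $j<L$, we may assume $|z^j-z^{j+1}|\le16h2^j$.

Draw in advance the samples of this block, together with the Gaussian and uniform variables used to thin its models in all sub-blocks. These seeds are independent of the history and across copies. The value $\hat\psi_j$ is a function of the seeds and of the tuple $(k,y^0,\dots,y^{j-1},y)$, where $k$ is the current round. There are at most $q|\mathcal N|^{L+1}$ tuples.

Fix a deterministic tuple in which each pair $(y,y^i)$, $i<j$, satisfies the second inequality of (6) with radius $r_i$ and $x''\in\{x^j,x^{j+1}\}$. We bound the error of one copy.

*Sampling.* For $j<L$, Assumption 5 and Lemma 2 bound the mean squared error before thinning by

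$$(\kappa+m\kappa)\ell^2(16h2^j)^2/n_j\le512\,\ell^2h^2/\lambda .$$

For $j=L$, Assumption 4 gives the bound $2\kappa\sigma^2/n_L\le128\,\ell^2h^2/\lambda$.

*Thinning.* At most $2L$ thinnings contribute to $\hat\psi_j$. Their inputs are unbiased by Lemmas 2 and 5, since the tuple is fixed. By the choice of $J$, all their events $E$ hold with probability at least $7/8$. On its event, a thinning at level $i$ contributes expected $|\cdot|_*$-error at most

$$\sqrt\kappa\cdot8SJ\sqrt{m/n_i}\;\ell r_i\le88SJ\ell h/\sqrt\lambda .$$

The total expected error on these events is at most $200(L+1)SJ\ell h/\sqrt\lambda$. This is at most $\delta/8$ when the constant in $\lambda$ is large. By Markov's inequality, the copy is within $\delta$ of $\psi_j$ with probability at least $3/4$. By Lemma 3, the median fails with probability at most $e^{-R/8}$.

The sampling bound alone gives the same conclusion for $\hat\psi_{-1}$ at each query. A union bound over at most $(L+2)Q$ blocks and queries, and over all tuples, gives failure probability at most $1/10$. It covers the tuples that actually occur, however they depend on earlier answers. ∎

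## C The Proofs of Theorems 1 and 3

The function $f_w(x,y)=f(x,y)+\ell\|x-w\|^2$ is $\ell$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Let $z^*(w)=(x^*(w),y^*(w))$ be its saddle point, and put

$$T_w(z)=\big(\nabla_xf_w(z)/\ell,\ -\nabla_yf(z)/\mu\big).$$

In the inner product of the norm $|\cdot|$, this operator is $1$-strongly monotone and $3\kappa$-Lipschitz. Hence $z\mapsto z-\eta T_w(z)$ contracts squared distances by the factor $1-2\eta+9\kappa^2\eta^2=1-\eta$.

With exact gradients, $\mathrm{Step}_w$ is this map followed by projection, and it fixes $z^*(w)$. A gradient error $e$ changes $T_w$ by a vector of norm $|e|_*/\ell$.

**Lemma 7.** *Let $(x,y)=z^*(w)$ and $(x',y')=z^*(w')$. Then*

$$|z^*(w)-z^*(w')|\le2\|w-w'\|,\qquad\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\le3\ell\|w-w'\| .$$

*Proof.* The first bound is standard. It follows from strong monotonicity and $T_{w'}-T_w=(2(w-w'),0)$.

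For the second, add the saddle inequalities $f_w(x,y)\le f_w(x',y)$ and $f_{w'}(x',y)\le f_{w'}(x,y')$. This gives

$$f(x,y)-f(x,y')\le2\ell\langle x-x',w-w'\rangle\le4\ell\|w-w'\|^2 .$$

The function $g=-f(x,\cdot)$ is convex and $\ell$-smooth on $\mathbb R^m$. Optimality of $y$ gives $\langle\nabla g(y),y'-y\rangle\ge0$. Therefore

$$\|\nabla g(y')-\nabla g(y)\|^2\le2\ell\big(g(y')-g(y)\big)\le8\ell^2\|w-w'\|^2.\qquad∎$$

**Proof of Theorem 1.**

*Refinement.* Let $d_t$ be the $|\cdot|$-distance from the $t$-th iterate to $z^*(w)$. With unbiased minibatches of size $b$,

$$\mathbb Ed_{t+1}^2\le(1-\eta)\mathbb Ed_t^2+\eta^2\kappa\sigma^2/(\ell^2b).$$

If $d_0^2\le\Delta/\ell+D^2+h^2$, the parameters of Refine give a final mean squared distance of at most $h^2/(10\kappa^2)$. So Refine ends within $h/\kappa$ of $z^*(w)$ with probability at least $9/10$. The first call meets the condition on $d_0$, because $\ell\|x^*(x_0)-x_0\|^2\le\Delta$.

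*Accuracy of the answers.* Assume that the first call succeeds and that the event of Lemma 6 holds. We show by induction that every answer is accurate.

An accurate answer, together with rounding, has gradient error at most $\ell h/4$. The corresponding step satisfies $d_{t+1}\le(1-\eta/2)d_t+\eta h/4$. A round that starts within $3h$ of $z^*(w_k)$ thus stays within $3h$, and ends within $3he^{-2}+h/2<h$. By Lemma 7, the next round starts within $3h$ of $z^*(w_{k+1})$.

So if all earlier answers are accurate, every query up to the current one is within $4h$ of the saddle point of its round. We check (6) for these queries. Let $z,z'$ belong to rounds $k,k'$ of a common level-$j$ block. Then

$$|z-z'|\le8h+2h(2^j-1)\le8h2^j,\qquad\|y-y'\|\le8\sqrt\kappa\,h2^j .$$

By smoothness, the inner product in (6) is at most $64\ell\kappa h^24^j$.

We also have $\|x''-x^*(w_k)\|\le6hq$, and $y,y'$ are within $4\sqrt\kappa\,h$ of $y^*(w_k),y^*(w_{k'})$. Lemma 7 then gives

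$$\|\nabla_yf(x'',y)-\nabla_yf(x'',y')\|\le3\ell hq+12\ell hq+8\sqrt\kappa\,\ell h\le15\ell h(q+\sqrt\kappa).$$

Hence the inner product is also at most $120\ell h^22^j(\sqrt\kappa\,q+\kappa)$. This proves (6), so the current answer is accurate.

*Termination.* Let $\Psi(w)=\min_x\{\Phi(x)+\ell\|x-w\|^2\}$, so that $\Psi(w_0)-\inf\Psi\le\Delta$. If round $k$ does not leave the loop, then $\|x-w_k\|>2h$ and $\|x-x^*(w_k)\|\le h$. Consequently

$$\Psi(w_{k+1})-\Psi(w_k)\le-2\ell\langle x^*(w_k)-w_k,w_{k+1}-w_k\rangle+\ell h^2\le-\ell h^2 .$$

Some round therefore leaves the loop. In that round,

$$\|\nabla\Phi(x^*(w_k))\|=2\ell\|x^*(w_k)-w_k\|\le6\ell h .$$

If the final refinement succeeds, Lemma 1 gives $\|\nabla\Phi(\hat x)\|\le6\ell h+2\ell h=\varepsilon$. The total failure probability is at most $3/10$.

*Cost.* Opening a level-$j$ block costs $O(Rn_j)$ evaluations, plus $O(RLSJn_{j+1})$ if $j<L$. Each query costs $O(RLn_0)$. Since $s_j\le2^j(\sqrt\kappa\,q+\kappa)$ and $s_0=\kappa$, one period costs

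$$\tilde O\Big(m\sum_{j=0}^Lq2^{-j}n_j+mq\tau n_0\Big)=\tilde O\big(m\kappa\sigma^2\varepsilon^{-2}+m^2\kappa^{3/2}q^2+m^2\kappa^4q\big).$$

There are $O(1+\ell\Delta/(q\varepsilon^2))$ periods, and Refine costs $\tilde O(\kappa^3\sigma^2\varepsilon^{-2})$. This proves (4).

*Reuse.* Terms of a model that come from the same sample share their evaluations. A stored sample is therefore evaluated $O(SJ)$ times in each of fewer than $2q$ blocks, and at most twice in each of at most $q\tau$ queries. The reuse is $\tilde O(\kappa^2q)$. ∎

**Proof of Theorem 3.** Now $n_L=n$, the sampling error at level $L$ is zero, and Refine costs $\tilde O(\kappa^2n)$. The variance bound was used nowhere else. So (4) holds with $n$ in place of $\kappa\sigma^2/\varepsilon^2$. Take $q\asymp\max\{2,\sqrt{n/m}\,\kappa^{-3/4}\}$. ∎

## D The Proofs of Theorem 2 and Corollary 1

Auxiliary notation in this appendix is local to it.

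### D.1 The construction

Let $k=\lfloor m/2\rfloor$, $1\le T\le2^k$ and $\Gamma\ge1$. Write $x=(x_1,\dots,x_T)\in(\mathbb R^k)^T$ and $y=(y',y'')\in\mathbb R^{m-k}\times\mathbb R^k$. Draw independent uniform keys $\theta_t\in\{\pm k^{-1/2}\}^k$. Put

$$[v]=\sqrt{1+\|v\|^2},\qquad b(v)=v/[v],\qquad u_t=\langle\theta_t,x_t\rangle-[x_t]/4 .$$

We say that $x$ *hits* $t$ if $u_t>0$. By Hoeffding's inequality, a point independent of $\theta_t$ hits $t$ with probability at most $e^{-k/32}$.

Fix a smooth function $\phi$ equal to $\pi/2$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\phi_t=\phi(u_t/\Gamma),\qquad\omega_t=\sin^2\phi_t\prod_{s<t}\cos^2\phi_s .$$

These weights smoothly select the first block in which $u_t$ is not large.

**Lemma 8.** *We have $\sum_t\omega_t\le1$. Along any line traversed at unit speed, $\sum_t|\dot\omega_t|\le C/\Gamma$ and $\sum_t|\ddot\omega_t|\le C/\Gamma^2$.*

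*Proof.* Let $v=(v_1,\dots,v_T)$ be the direction. We have $\|\nabla u_t\|\le5/4$ and $\|\nabla^2u_t\|\le1/(4[x_t])$. Wherever $\phi_t$ varies, $[x_t]\ge u_t\ge\Gamma$. Thus $|\dot\phi_t|\le C\|v_t\|/\Gamma$ and $|\ddot\phi_t|\le C\|v_t\|^2/\Gamma^2$.

Consider the unit vector $\Omega=\bigotimes_t(\cos\phi_t,\sin\phi_t)$. Rotating different sets of its factors by a right angle gives orthonormal vectors. Therefore

$$\|\dot\Omega\|^2=\sum_t\dot\phi_t^2,\qquad\|\ddot\Omega\|\le\sum_t|\ddot\phi_t|+\sqrt3\sum_t\dot\phi_t^2 .$$

Finally, $\omega_t=\|P_t\Omega\|^2$ for projections $P_t$ onto disjoint sets of coordinates. The claims follow from Cauchy–Schwarz. ∎

Choose points $e_1,\dots,e_T\in\mathbb R^{m-k}$ of norm at most $14$ and with pairwise distances at least $7$. They exist by a volume argument.

Choose a smooth function $\zeta$ that vanishes on $(-\infty,0]$, has slope $C_0$ on $[1/4,2\Gamma]$, and is constant on $[2\Gamma+1,\infty)$. We require $0\le\zeta'\le C_0$ and $|\zeta''|\le8C_0$. Set

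$$U(x)=\sum_t\Big(\frac{[x_t]}8-\zeta(u_t)\Big),\qquad Y(x)=\sum_t\omega_t\,\big(e_t,b(x_t)\big),$$

$$\bar f(x,y)=U(x)-\frac M2\|y-Y(x)\|^2+H(x,y).$$

The dual domain $\bar{\mathcal Y}$ is the ball of radius $16$, and $\bar\Phi$ is the primal function.

Let $\chi$ be a smooth radial cutoff equal to $1$ up to radius $2$ and to $0$ beyond radius $3$. For parts (a) and (b), take $\Gamma=1$ and

$$H=\sum_tH_t,\qquad H_t(y)=-\chi\big(y-(e_t,0)\big)\langle\theta_t,y''\rangle .$$

For part (c), take

$$H(x,y)=-\sum_t\omega_t(x)\langle\theta_t,y''\rangle.\tag{7}$$

The $H_t$ have disjoint supports inside the ball of radius $17$, and their first two derivatives are bounded by $C$. Since $\nabla^2[y]\succeq[y]^{-3}I$, there is a universal $C_1$ for which $\sum_tH_t-C_1[y]$ is concave. Put $M=C_1+1$.

In all cases $\bar f(x,\cdot)$ is then $1$-strongly concave and $C$-smooth on $\mathbb R^m$. By Lemma 8, $Y$ and its first two derivatives are bounded by $C$. So, once $C_0$ is fixed, $\bar f$ is $C$-smooth on $\mathbb R^{kT}\times\bar{\mathcal Y}$.

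**Lemma 9.** *For a universal $C_0$, we have $\bar\Phi(0)-\inf\bar\Phi\le C\Gamma T$. If $x$ fails to hit some index, then $\|\nabla\bar\Phi(x)\|\ge1/20$.*

*Proof.* Write $\bar\Phi=U+V$. By Lemma 8 and Danskin's theorem, $|V|$ and $\|\nabla V\|$ are bounded by a constant $C'$ independent of $C_0$. The gap bound follows from $0\le\zeta\le3C_0\Gamma$.

Let $t$ be the first index with $u_t<2\Gamma$. If $u_t\ge1/4$, then

$$\|\nabla_{x_t}\bar\Phi\|\ge\tfrac34C_0-\tfrac18-C'\ge1$$

for large $C_0$.

Now suppose $u_t<1/4$. As $x_t$ varies locally, $\omega_t=1$ and all other weights vanish. The point $(e_t,b(x_t)-\theta_t/M)$ is feasible and is a critical point of $\bar f(x,\cdot)$, so it is the maximizer. Thus $V=-\langle\theta_t,b(x_t)\rangle+1/(2M)$.

Write $b=b(x_t)$ and $\beta=\langle\theta_t,b\rangle$. Then $\beta=u_t/[x_t]+1/4<1/2$. Differentiation gives

$$-\nabla_{x_t}\bar\Phi=A\theta_t-Bb,\qquad A=\zeta'(u_t)+\frac1{[x_t]},\qquad B=\frac18+\frac{\zeta'(u_t)}4+\frac\beta{[x_t]} .$$

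The inner product of this vector with $\theta_t$ is at least $(1-\beta^2)/[x_t]-\beta/8$. This is at least $1/16$ if $\beta\le-1/2$. It is also at least $1/16$ if $[x_t]\le2$, since then $\beta^2\le3/4$.

In the remaining case, $|\beta|<1/2$ and $\|b\|^2>3/4$. Then $\|A\theta_t-Bb\|^2\ge(A^2+B^2)/4$ and $A/2+B\ge1/8$. The norm is therefore at least $1/(8\sqrt5)>1/20$. ∎

### D.2 Samples and scaling

Let $p\in(0,1]$. The samples for the three parts are as follows.

**(a)** Let $\xi\sim\mathrm{Bernoulli}(p)$ and

$$\bar F=U(x)-\frac M2\|y-Y(x)\|^2+C_1[y]+\frac\xi p\big(H(y)-C_1[y]\big).$$

Every sample is concave in $y$.

**(b)** Replace $H$ in $\bar f$ by $\sum_t(\xi_t/p)H_t$, with independent $\xi_t\sim\mathrm{Bernoulli}(p)$.

**(c)** In (7), replace $\langle\theta_t,y''\rangle$ by $\langle\hat\theta_t,y''\rangle$. The vectors $\hat\theta_t\sim N(\theta_t,\nu^2I_k)$ are independent, and $\nu^2=1/(pk)$. The noise is linear in $y$, so every sample is concave in $y$.

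In each case $\mathbb E\bar F=\bar f$, and the dual gradient has variance at most $C/p$. In (a) and (b), the primal gradient is exact.

For (c), apply Lemma 8 to $\sum_t\pm\omega_t$ and average over the signs. This gives

$$\sum_t\|\nabla\omega_t\|^2\le C\Gamma^{-2},\qquad\sum_t\|\nabla\omega_t(x)-\nabla\omega_t(\tilde x)\|^2\le C\Gamma^{-4}\|x-\tilde x\|^2 .$$

Hence, on $\bar{\mathcal Y}$, the primal noise has variance at most $C\nu^2/\Gamma^2$. Its root-mean-square Lipschitz constant is at most $C\nu/\Gamma^2$ in $x$ and $C\nu/\Gamma$ in $y$.

Choose a large constant $C_2$, and then a large constant $C_3$. Set

$$\alpha=21\varepsilon,\qquad\rho=C_2\alpha/\ell,\qquad\gamma=\sqrt{\kappa/C_2}\ge1,\qquad p=C_3\varepsilon^2/(\gamma^2\sigma^2),$$

$$F(x,y;\xi)=\alpha\rho\,\bar F\big(x/\rho,\ y/(\gamma\rho);\ \xi\big),\qquad\mathcal Y=\gamma\rho\,\bar{\mathcal Y},$$

and start at the origin. In (c), take $\Gamma=\nu/\gamma=\sigma/(\varepsilon\sqrt{C_3k})$. The upper bound on $m$ ensures $\Gamma\ge\gamma$.

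We check the assumptions.

- The mean has smoothness at most $C\alpha/\rho\le\ell$ and strong concavity at least $\alpha/(\rho\gamma^2)=\mu$.
- Assumption 5 holds in (a) and (b) because the primal gradient is exact. It holds in (c) because $\nu/\Gamma^2\le1$ and $\nu/(\Gamma\gamma)=1$.
- The variance is at most $C\alpha^2/(p\gamma^2)\le\sigma^2$. In (c), this uses $\nu^2/\Gamma^2\le1/(p\gamma^2)$.
- The gap is at most $C\alpha\rho\Gamma T\le\Delta$ for $T=\lfloor c_1\ell\Delta/(\Gamma\varepsilon^2)\rfloor$, with a small constant $c_1$.

The conditions on $\varepsilon$ ensure $p\le1$ and $T\ge1$. Thus $T/p\asymp N_*/\Gamma$. We may assume $N\le T/p$. The condition $m\ge C\log N_*$ then gives $T\le2^k$ and

$$T(N+1)e^{-k/128}\le1/4.\tag{8}$$

By Lemma 9, a successful output hits every $t$. We bound the success probability on average over the keys, which yields a fixed hard instance. We work in unscaled coordinates and count the output as point number $N+1$.

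### D.3 Parts (a) and (b)

An evaluation *reads* $t$ if $y$ lies in the closed ball of radius $3$ around $(e_t,0)$ and the relevant bit of the sample equals $1$. That bit is $\xi$ in (a) and $\xi_t$ in (b). Each evaluation reads at most one index.

Fix $t$. Consider the oracle obtained by deleting $H_t$ and $\zeta(u_t)$ and setting $\phi_t=\pi/2$. It does not depend on $\theta_t$, and it agrees with the true oracle at every evaluation that neither hits nor reads $t$. So the probability that $t$ is hit with no earlier read is at most $(N+1)e^{-k/32}$. By (8), except with probability $1/4$, success requires reading all $T$ indices.

In (a), the algorithm uses at most $N$ samples, of which at most $pN$ have $\xi=1$ in expectation. Each of these reads at most $K$ indices. By Markov's inequality, the success probability is at most $1/4+KpN/T$. Hence

$$N\ge T/(4Kp)\ge cN_*/K .$$

In (b), each reply depends on at most one bit $\xi_t$ of one sample. A bit inspected for the first time is independent of the past. So at most $pN$ distinct indices are read in expectation, whatever the reuse. Hence $N\ge T/(4p)\ge cN_*$.

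### D.4 Part (c)

Let $\tau_t$ be the number of the first point that hits $t$, with $\tau_t=\infty$ if there is none. Put $\tau_0=1$ and $n=\lfloor1/(64p)\rfloor$, and define

$$E_t=\{\tau_t\le N+1\ \text{ and }\ \tau_t\le\tau_{t-1}+n\}.$$

Before point $\tau_t$, replies depend on $\theta_t$ only through $\hat\theta_t$. Before point $\tau_{t-1}$, both $\omega_t$ and its gradient vanish, so $\hat\theta_t$ does not appear. On $E_t$, the algorithm therefore hits $t$ after seeing at most $n$ independent copies of $\hat\theta_t$.

Condition on the other keys, the other noise and the algorithm's randomness. Simulate the algorithm with $\zeta(u_t)=0$ and $\phi_t=\pi/2$. Assign vectors $o_1,\dots,o_n$ as the values of $\hat\theta_t$ in order of first need, and stop if another is needed. Then $\Pr(E_t)$ is at most the probability that this simulation produces a point hitting $t$ when the $o_i$ are independent $N(\theta_t,\nu^2I)$ vectors.

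If instead $o_i\sim N(0,\nu^2I)$, the simulated points are independent of $\theta_t$. That probability is then at most $(N+1)e^{-k/32}$. The likelihood ratio between the two laws has second moment $e^{n/\nu^2}\le e^{k/64}$. By Cauchy–Schwarz,

$$\Pr(E_t)\le\sqrt{N+1}\;e^{-k/128}.$$

By (8), no $E_t$ occurs with probability at least $3/4$. On that event, success forces $N+1\ge\tau_T\ge1+T(n+1)$. Therefore

$$N\ge\frac{T}{64p}\ge c\sqrt m\,\kappa\ell\Delta\sigma\varepsilon^{-3}.$$

This completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** The hard instances have dual diameter $O(\sqrt\kappa\,\varepsilon/\ell)$, which is at most $D$ for small $\varepsilon$. So the lower bound follows from parts (a) and (c) of Theorem 2.

For the upper bound, take the largest period $q\le1/\varepsilon$ for which the reuse bound of Theorem 1 is at most $K$. Then (4) is $\tilde O(\varepsilon^{-3}+\varepsilon^{-4}/K)$.

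If there is no such period, $K$ is polylogarithmic. In that case, replace Estimate by the median of $O(\log Q)$ fresh minibatch gradients, each of size $C\kappa\sigma^2/\varepsilon^2$. By Lemma 3, the conclusion of Lemma 6 still holds. The resulting method has reuse $1$ and cost $\tilde O(\varepsilon^{-4})$. ∎
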